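\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\mbf}{\mathbf}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\title{Secure Estimation of Scalar Systems over\\ Uncertain Wiretap Channels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a scalar linear system with pole $\lambda>1$ whose initial state and disturbances range over bounded intervals, not both of length zero. Its states are reported through an uncertain wiretap channel with zero-error secrecy capacity above $\log\lambda$. Wiese et al.\ showed that the estimator's error can then be kept bounded while the eavesdropper's uncertainty diverges in diameter and in volume. We give a short, self-contained proof of this theorem. The encoder withholds information until its quantizer interval is long enough. Every informative transmission then raises a lower bound on the eavesdropper's volume by a fixed amount. One argument covers systems with and without disturbances, and it works for every zero-error wiretap code of rate above $\log\lambda$. For such codes, a separate calculation also improves the known exponential growth rate of the volume.
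\end{abstract}

\section{Introduction}

An unstable system can only be tracked from a distance if its sensor keeps transmitting, and every transmission may be overheard. Wiese, Oechtering, Johansson, Papadimitratos, Sandberg and Skoglund \cite{W} studied this conflict in a model without probabilities. An \emph{encoder} observes a scalar linear system with pole $\lambda>1$. An \emph{estimator} and an \emph{eavesdropper} each receive a corrupted version of its codewords. The estimator's error should be bounded (\emph{reliability}). The set of paths which the eavesdropper cannot exclude should have diverging diameter (\emph{d-security}), and the set of their current states should have diverging volume (\emph{v-security}). The main theorem of that paper, \cite[Theorem~3]{W}, states that all three goals can be met if the zero-error secrecy capacity of the channel exceeds $\log\lambda$.

The difficult part is v-security. The eavesdropper's set of states is a union of quantizer intervals. With disturbances these intervals overlap, and without disturbances they shrink to points. The proof in \cite{W} treats the two cases separately and rests on five quantizer lemmas \cite[Lemmas~3--7]{W}. They give closed formulas for lengths and midpoints, a criterion for two intervals to stay apart forever, and a family of non-overlapping intervals for each case.

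\textit{Contributions:} We prove the theorem under its original hypotheses, using two observations. First, the intervals cannot shrink to points if the encoder only subdivides long ones. Second, there is no need to understand the overlaps. Start from the smallest messages which the eavesdropper considers possible and raise them one at a time. Each change moves the quantizer interval to the right by at least a fixed distance, and so uncovers new volume. This replaces the closed formulas, the separation estimates and the case distinction. As a supplement, which the proof of the theorem does not use, we bound the exponential rates of divergence of the same scheme.

\textit{Related work:} Zero-error capacity is due to Shannon \cite{Sh}. Its role in state estimation was established by Matveev and Savkin \cite{MS} and, for uncertain channels, by Nair \cite{N}. The conference paper \cite{Wc} treats a diameter criterion for a system with known initial state. We know of no proof of the volume statement other than that of Wiese et al. From \cite{W,Wc} we take the model, the uniform subdivision of the predicted interval, and its concatenation with a wiretap code.

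Both of our additions have precedents. Transmitting only when an error bound reaches a threshold is familiar from event-triggered control, e.g., \cite{TC}. In stochastic models with packet losses, data are withheld for the sake of secrecy by Tsiamis, Gatsis and Pappas \cite{TGP} and, with a threshold rule, by Leong, Quevedo, Dolz and Dey \cite{LQDD}. Raising one summand at a time is the classical way to bound the size of a sum of finite sets of integers from below, see \cite[Chapter~1]{Na}.

\textit{Notation:} We write $a(0\!:\!k)$ for $(a(0),\ldots,a(k))$ and $\lvert\mc I\rvert$ for the length of an interval $\mc I$, which need not be closed. Sums and multiples of sets are taken elementwise. Lebesgue measure is denoted by $\vol$, and the diameter in the maximum norm by $\diam$.

\textit{Outline:} Sections \ref{sect:channels} and \ref{sect:model} recall the definitions and state the results. Sections \ref{sect:quant} and \ref{sect:proof} contain the entire proof of the theorem. Section \ref{sect:disc} compares the scheme with that of \cite{W}, and Section \ref{sect:concl} concludes. The rates are derived in the Appendix.

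\section{Uncertain Wiretap Channels and Their Codes}\label{sect:channels}

An \emph{uncertain channel} $\mbf T$ assigns to each input $a$ a nonempty set $\mbf T(a)$ of possible outputs. It acts on words by $\mbf T^n(a_1,\ldots,a_n)=\mbf T(a_1)\times\cdots\times\mbf T(a_n)$, and on sets of words by taking unions. An \emph{uncertain wiretap channel} consists of two such channels with a common input alphabet $\mc A$. The channel $\mbf T_B$ leads to the estimator and $\mbf T_C$ to the eavesdropper.

Let $M\geq\gamma\geq2$. A \emph{zero-error wiretap $(n,M,\gamma)$-code} $\mbf F$ assigns a nonempty set $\mbf F(m)\subseteq\mc A^n$ to each message $m\in\{0,\ldots,M-1\}$, subject to two conditions. The sets $\mbf T_B^n(\mbf F(m))$ are pairwise disjoint, so the estimator can recover the message. For every word $v$ of $n$ eavesdropper outputs, the set of candidates
\[
  \mc D(v):=\{m: v\in\mbf T_C^n(\mbf F(m))\}
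\]
is either empty or has at least $\gamma$ elements. The \emph{zero-error secrecy capacity} $C_0(\mbf T_B,\mbf T_C)$ is the supremum of the rates $(\log M)/n$ of all such codes. It is $0$ if there are none.

\section{Secure Estimation}\label{sect:model}

\subsection{The Model}

Throughout, $\lambda>1$, $\Omega\geq0$, and $\mc I_0$ is a compact interval with $\lvert\mc I_0\rvert+\Omega>0$. A \emph{path} is a finite or infinite solution of
\begin{equation}\label{eq:system}
  x(t+1)=\lambda x(t)+w(t),\qquad x(0)\in\mc I_0,\qquad\lvert w(t)\rvert\leq\Omega/2.
\end{equation}
The next two definitions restate \cite[Definitions~1--4]{W}, where the time $kn$ is called $\tau_k-1$.

\begin{defn}
A \emph{transmission scheme} of blocklength $n$ is a sequence $(f_k,\varphi_k)_{k\geq0}$. In step $k$, the encoder sends an arbitrary word from the nonempty set $f_k(x(0\!:\!kn))\subseteq\mc A^n$. The mapping $\varphi_k$ turns the estimator's first $k+1$ received words into estimates $\hat x(t)$ for the times $t\geq0$ with $(k-1)n<t\leq kn$.
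\end{defn}

An \emph{observation} is a sequence $c=(c_0,c_1,\ldots)$ of words such that some infinite path satisfies
\begin{equation}\label{eq:obs}
  c_i\in\mbf T_C^n\bigl(f_i(x(0\!:\!in))\bigr)
\end{equation}
for all $i$. Let $\mc E_k(c)$ be the set of paths $x(0\!:\!kn)$ which satisfy \eqref{eq:obs} for $0\leq i\leq k$, and let $\mc S_k(c)$ be the set of their final states $x(kn)$.

\begin{defn}
A transmission scheme is
\begin{itemize}
  \item \emph{reliable} if there is a constant $\kappa$ such that, for all $k$, any two paths up to time $kn$ which can lead to the same estimates $\hat x(0\!:\!kn)$ are at distance at most $\kappa$ in the maximum norm;
  \item \emph{d-secure} if $\diam\mc E_k(c)\to\infty$ as $k\to\infty$, uniformly in the observation $c$;
  \item \emph{v-secure} if $\vol\mc S_k(c)\to\infty$ as $k\to\infty$, uniformly in the observation $c$.
\end{itemize}
\end{defn}

\subsection{Results}

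\begin{theorem}[{\cite[Theorem~3]{W}}]\label{thm:main}
If $C_0(\mbf T_B,\mbf T_C)>\log\lambda$, then the system \eqref{eq:system} admits a transmission scheme that is simultaneously reliable, d-secure and v-secure.
\end{theorem}

We prove this in Section \ref{sect:proof}. The following supplement describes how fast the eavesdropper's uncertainty grows. It is proved in the Appendix.

\begin{lem}\label{lem:rates}
Suppose that there is a zero-error wiretap $(n,M,\gamma)$-code with $M>\lambda^n$. Put $R:=(\log M)/n$ and $\Gamma:=(\log\gamma)/n$. For each $\varepsilon>0$ there is a reliable scheme of blocklength $n$ such that every observation $c$ satisfies
\begin{equation}\label{eq:rates}
  \lim_{k\to\infty}\frac{\log\diam\mc E_k(c)}{kn}=\log\lambda,\qquad
  \liminf_{k\to\infty}\frac{\log\vol\mc S_k(c)}{kn}\geq(1-\varepsilon)\frac{\Gamma\log\lambda}{R}.
\end{equation}
If $\Omega=0$, this also holds with $\varepsilon=0$.
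\end{lem}

\section{Quantizer Analysis}\label{sect:quant}

Fix positive integers $n$ and $M>\lambda^n$, and set
\[
  \Lambda:=\lambda^n,\qquad W:=\Omega(1+\lambda+\cdots+\lambda^{n-1}).
\]
The states which can be reached from a state $y$ in $n$ time units form exactly the interval $\Lambda y+[-W/2,W/2]$. Also fix a number $h>0$. For Theorem \ref{thm:main}, one may take $h=1$.

\begin{defn}\label{def:quant}
In step $k\geq0$, the quantizer holds an interval $\mc I_k$ containing $x(kn)$. It starts with the given $\mc I_0$.
\begin{itemize}
  \item If $\lvert\mc I_k\rvert<Mh$, the step is \emph{idle}. Set $\mc P_k:=\mc I_k$ and $m(k):=0$.
  \item Otherwise the step is \emph{active}. Cut $\mc I_k$ into $M$ intervals of equal length, numbered $0,\ldots,M-1$ from left to right, each cut point going to the piece on its right. Let $\mc P_k$ be the piece containing $x(kn)$, and let $m(k)$ be its number.
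\end{itemize}
In both cases, continue with $\mc I_{k+1}:=\Lambda\mc P_k+[-W/2,W/2]$.
\end{defn}

Put $\ell_k:=\lvert\mc P_k\rvert$. Since $\lvert\mc I_{k+1}\rvert=\Lambda\ell_k+W$, neither the lengths $\ell_k$ nor the set of active steps depend on the path. Let $N_k$ be the number of active steps among $0,\ldots,k$.

\begin{lem}\label{lem:length}
We have $\ell_k\leq L:=\max\{\lvert\mc I_0\rvert,\,Mh,\,W/(M-\Lambda)\}$ for all $k$, and $\ell_k\geq h$ from the first active step on. Moreover, $N_k\to\infty$.
\end{lem}

\begin{IEEEproof}
Both bounds follow by induction, starting from $\ell_0\leq\lvert\mc I_0\rvert$. An active step gives $\ell_k\geq h$ and, if $k\geq1$, also $\ell_k\leq(\Lambda L+W)/M\leq L$. An idle step $k\geq1$ gives $\Lambda\ell_{k-1}\leq\ell_k<Mh$. Finally, $\ell_k>0$ for $k\geq1$ because $\lvert\mc I_0\rvert+W>0$. If all steps were eventually idle, $\ell_k$ would therefore be unbounded.
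\end{IEEEproof}

Call $m\in\{0,\ldots,M-1\}^{k+1}$ \emph{admissible} if $m(i)=0$ at all idle steps $i$. Selecting piece number $m(i)$ at each active step $i$ of the recursion determines an interval $\mc P_k(m)$ of length $\ell_k$. Let $p_k(m)$ be its left endpoint.

\begin{lem}\label{lem:position}
For admissible $m$, the interval $\mc P_k(m)$ is exactly the set of final states of the paths $x(0\!:\!kn)$ which generate $m$. Furthermore,
\begin{equation}\label{eq:position}
  p_k(m)=z_k+\sum_{i=0}^k\Lambda^{k-i}\ell_i\,m(i),
\end{equation}
where $z_k$ does not depend on $m$.
\end{lem}

\begin{IEEEproof}
The states at time $kn$ of the paths which generate $m(0\!:\!k-1)$ form exactly the interval $\mc I_k$. This is clear for $k=0$. For $k\geq1$, it follows from the first claim for $k-1$, since the new disturbances can be chosen freely. Such a path goes on to generate $m(k)$ if and only if $x(kn)\in\mc P_k(m)$. This proves the first claim by induction. Formula \eqref{eq:position} follows from $p_0=\min\mc I_0+\ell_0m(0)$ and $p_k=\Lambda p_{k-1}-W/2+\ell_km(k)$.
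\end{IEEEproof}

\section{Secure Estimation -- Proof of Theorem \ref{thm:main}}\label{sect:proof}

\subsubsection{The Transmission Scheme}

Since $C_0(\mbf T_B,\mbf T_C)>\log\lambda$, there is a zero-error wiretap $(n,M,2)$-code $\mbf F$ with $M>\lambda^n$. Run the quantizer with these $n$ and $M$, and set
\[
  f_k(x(0\!:\!kn)):=\mbf F(m(k)).
\]
After step $k$, the estimator has recovered $m=m(0\!:\!k)$. It outputs $\hat x(kn-j):=\lambda^{-j}p_k(m)$ for $0\leq j<n$, where only $j=0$ occurs if $k=0$.

\subsubsection{Reliability}

We have $\lvert x(kn)-\lambda^jx(kn-j)\rvert\leq W/2$ by \eqref{eq:system}, and $\lvert x(kn)-p_k(m)\rvert\leq L$ by Lemma \ref{lem:length}. Hence $\lvert x(t)-\hat x(t)\rvert\leq L+W/2$ for all $t$. The scheme is reliable with $\kappa=2L+W$.

\subsubsection{d- and v-Security}

Fix an observation $c$ and a $k$ with $N_k\geq1$. Call an admissible $m$ \emph{compatible} if $m(i)\in\mc D(c_i)$ for all $i\leq k$. At idle steps this condition holds automatically, because the message $0$ was sent. At each active step it leaves at least two choices, regardless of the other entries. A path lies in $\mc E_k(c)$ if and only if it generates a compatible sequence. So Lemma \ref{lem:position} gives
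\begin{equation}\label{eq:union}
  \mc S_k(c)=\bigcup_{m\text{ compatible}}\mc P_k(m).
\end{equation}

Start with the compatible sequence which uses the smallest candidate at every active step. Go through the active steps one by one, each time replacing the smallest candidate by a larger one. This produces $N_k+1$ compatible sequences. By \eqref{eq:position}, the replacement at step $i$ increases $p_k(m)$ by at least $\Lambda^{k-i}\ell_i\geq h$. The $N_k+1$ open intervals $(p_k(m),p_k(m)+h)$ are therefore disjoint. They lie in $\mc S_k(c)$ because $\ell_k\geq h$. Consequently,
\[
  \diam\mc E_k(c)\geq\diam\mc S_k(c)\geq\vol\mc S_k(c)\geq(N_k+1)h.
\]
The right-hand side does not depend on $c$, and it tends to infinity by Lemma \ref{lem:length}. This proves Theorem \ref{thm:main}.\hfill$\blacksquare$

\section{Discussion: Idle Steps and Rates}\label{sect:disc}

Up to the treatment of cut points, the quantizer of \cite{W} is the one in which every step is active. To see what idle steps achieve, let $\Omega=0$ and suppose that every eavesdropper word leaves exactly $\gamma$ candidates. Without idle steps,
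\[
  \vol\mc S_k(c)=\frac{\gamma\lvert\mc I_0\rvert}{M}\left(\frac{\gamma\Lambda}{M}\right)^k,
\]
which tends to zero if $M>\gamma\Lambda$. For this reason, the argument in \cite{W} needs a code with $\Lambda<M<\gamma\Lambda$ when $\Omega=0$. With idle steps, the surplus rate simply remains unused, and every code with $M>\Lambda$ will do.

The volume exponents obtained in \cite[Lemma~2]{W} are
\[
  \Gamma+\log\lambda-R\quad\text{if }\Omega=0,\qquad
  \frac{\Gamma\log\lambda}{R+2\log\lambda+\varepsilon_n}\quad\text{if }\Omega>0,
\]
with a certain $\varepsilon_n>0$. For $\Omega=0$, the exponent $\Gamma(\log\lambda)/R$ of Lemma \ref{lem:rates} exceeds the first of these by $(R-\Gamma)(R-\log\lambda)/R\geq0$. For $\Omega>0$ and small $\varepsilon$, the exponent in \eqref{eq:rates} is strictly larger than the second. This gain has a price: our proof takes $h$ large when $\varepsilon$ is small, and the estimator's error bound grows with $h$.

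\section{Conclusion}\label{sect:concl}

The sufficient condition of \cite{W} for secure estimation follows from a threshold rule in the quantizer and one increasing chain of message sequences. The capacity results and the partial converse of that paper \cite[Theorems~1, 2 and~4]{W} were neither used nor reproved. We have not determined the best possible growth rate of the volume.

\appendix[Proof of Lemma \ref{lem:rates}]

We use the scheme of Section \ref{sect:proof} with the given code. It is reliable for every $h$. Fix an observation $c$ and a $k$ with $N:=N_k\geq1$. Let $i_1<\cdots<i_N$ be the active steps up to $k$, and let $s_j:=\Lambda^{k-i_j}\ell_{i_j}\geq h$ be their weights in \eqref{eq:position}.

\textit{Diameter:} Changing a compatible sequence at step $i_1$ alone moves its interval by at least $s_1\geq h\Lambda^{k-i_1}$. On the other hand, $\lvert x(t)\rvert=O(\lambda^t)$ uniformly over all paths. Together with \eqref{eq:union}, this gives the first part of \eqref{eq:rates}.

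\textit{Number of active steps:} For $j<N$ and $d:=i_{j+1}-i_j$, Definition \ref{def:quant} yields
\[
  M\ell_{i_{j+1}}=\Lambda^d\ell_{i_j}+\frac{\Omega}{\lambda-1}(\Lambda^d-1).
\]
Since $\ell_{i_j}\geq h$, it follows that
\begin{equation}\label{eq:ratio}
  \frac{s_j}{M}\leq s_{j+1}\leq qs_j,\qquad q:=\frac1M\left(1+\frac{\Omega}{(\lambda-1)h}\right).
\end{equation}
The steps $i_N+1,\ldots,k$ are idle, so $L\geq\ell_k\geq s_N\geq M^{1-N}h\Lambda^{k-i_1}$. Taking logarithms, we obtain for fixed $h$
\begin{equation}\label{eq:count}
  N_k\geq\frac{k\log\lambda}{R}-O(1).
\end{equation}

\textit{Volume:} Fix an integer $r\geq1/\varepsilon$. As $h\to\infty$, we have $q\to1/M$, and hence
\[
  \beta:=1-(M-1)\left(\frac{q}{1-q}-q^r\right)\longrightarrow\frac{M-1}{M^r}\in(0,1).
\]
Choose $h$ so large that $q<1$ and $0<\beta<1$. This choice does not depend on $c$ or $k$.

Prescribe one candidate at each of the steps $i_r,i_{2r},\ldots$ up to $k$. At least $\gamma^{(1-1/r)N}$ compatible sequences obey this prescription. Suppose that two of them, $m$ and $m'$, first differ at step $i_j$. One of the indices $j+1,\ldots,j+r$ is a multiple of $r$. It contributes nothing to $p_k(m)-p_k(m')$, because either it exceeds $N$ or the sequences agree at the corresponding step. Thus \eqref{eq:position} and \eqref{eq:ratio} give
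\[
  \lvert p_k(m)-p_k(m')\rvert\geq s_j-(M-1)s_j\Bigl(\sum_{u\geq1}q^u-q^r\Bigr)=\beta s_j\geq\beta h.
\]
The intervals $(p_k(m),p_k(m)+\beta h)$ belonging to these sequences are therefore disjoint subsets of $\mc S_k(c)$, and
\[
  \vol\mc S_k(c)\geq\beta h\,\gamma^{(1-1/r)N_k}.
\]
With \eqref{eq:count}, this proves the second part of \eqref{eq:rates}. If $\Omega=0$, then $q=1/M$ for every $h$. A single scheme then works for all $r$, and letting $r\to\infty$ gives the claim with $\varepsilon=0$.\hfill$\blacksquare$

\end{document}
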